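# WHEN NONMONOTONE LINE SEARCH MEETS A GEOMETRIC SERIES: A SHORT PROOF OF LINEAR CONVERGENCE FOR SMBFGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing linear-rate proofs for the stochastic Zhang–Hager line search control the objective and the reference value together through a Lyapunov function. We give a simpler proof for the stochastic memoryless BFGS method SMBFGS (Anonymous, 2027). We eliminate the reference value, so that only the expected objective gap remains, and conclude by summing a geometric series. The rate is unchanged and the leading constant is smaller. One correction is necessary: the theorem is false as printed, because one of its constants omits a lower bound on the initial trial steps that the original proof uses. We give a counterexample and prove the theorem with that bound restored. For backtracking factors of at most $1/2$, we also remove the restriction on the nonmonotonicity parameter.

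## 1 INTRODUCTION

Fitting a model to $M$ samples with losses $\varphi_1,\dots,\varphi_M$ leads to the problem

$$\min_{x\in\mathbb R^n}F(x):=\frac1M\sum_{i=1}^M\varphi_i(x).\tag{1}$$

SMBFGS (Anonymous, 2027) addresses it with steps $x_{k+1}=x_k+\eta_kd_k$ along stochastic quasi-Newton directions. A step is accepted when the sampled loss falls sufficiently below a reference value $C_k$, which remembers earlier losses with a discount factor $\xi$. The main theorem of that paper asserts linear convergence in expectation under interpolation and the Polyak–Łojasiewicz (PŁ) condition.

The difficulty is that the bound on $F(x_{k+1})$ involves $C_k$, while $C_k$ depends on all earlier iterates. Like Galli et al. (2023), the original proof resolves this by contracting a weighted sum of the two quantities. However, the convergence of $C_k$ need not be proved at all. Substituting past losses for $C_k$ leaves a single inequality for $u_k:=\mathbb E[F(x_k)-\min F]$:

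$$u_{k+1}\le\eta_{\max}\Big(\chi u_k+A\sum_{i=1}^k\xi^iu_{k-i}\Big),\tag{2}$$

with constants defined in Sections 3 and 4. Its coefficients are nonnegative, so the desired bound $u_k\le q^ku_0$ serves as its own induction hypothesis.

This note makes three contributions.

- We prove the convergence theorem without a Lyapunov function or a bound on the number of backtracks. The only outside tools are the descent lemma and basic properties of expectation.
- We show that for backtracking factors $\delta\le1/2$ the sum in (2) can be deleted, so that every $\xi\in[0,1]$ is admissible.
- We show by examples that the printed constant must be corrected, and that the sum in (2) cannot be deleted for all $\delta$.

Section 2 credits earlier work, and Section 3 recalls the algorithm. Section 4 states the results, Section 5 gives the examples, and Section 6 concludes. The proofs are in Appendix A.

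## 2 RELATED WORKS

The relevant analyses fall into three groups, according to their treatment of past iterations.

- **Step-size rules without a reference value.** Vaswani et al. analyzed the stochastic Armijo rule under interpolation (Vaswani et al., 2019). Loizou et al. handled the correlation between step size and gradient by dividing the descent inequality by the step size (Loizou et al., 2021, proof of Theorem 3.6). Lapucci and Pucci obtained the acceptance interval and the expected-descent estimate for general directions (Lapucci & Pucci, 2025, Lemmas 4.2 and 5.2). We use these last three ideas and reprove what we need.
- **Joint contraction of objective and reference.** Galli et al. adapted the rule of Zhang & Hager (2004) to mini-batches and proved a linear PŁ rate for a two-term Lyapunov sequence (Galli et al., 2023, Theorem 3). They name the coupling of iterates and reference values as a main challenge of their analysis. Anonymous (2027) uses the same type of sequence for quasi-Newton directions. These are the two proofs closest to ours. The one-step bound on $C_k$ that we iterate is equation (10) of Anonymous (2027).
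- **Memory as a perturbation.** In deterministic optimization, nonmonotonicity can be treated as an additive error in the Armijo condition (Sachs & Sachs, 2011; Grapiglia & Sachs, 2021). For delayed gradient methods, it is standard to bound an error by earlier terms of the same sequence and then apply induction (Feyzmahdavian et al., 2014; Gürbüzbalaban et al., 2017).

Overall, the one-step estimates and the induction device are known. Our contribution is to use the viewpoint of the third group to remove the coupled analysis of the second. We know of no earlier proof of this theorem by that route.

## 3 METHODS

### 3.1 PRELIMINARIES ON THE SEARCH DIRECTION

Fix a starting point $x_0$. Let $f_k$ be the average loss on the mini-batch drawn at iteration $k$. Set $g_k=\nabla f_k(x_k)$ and $d_k=-H_kg_k$, where $H_0=I$.

For $k\ge1$, put $s=x_k-x_{k-1}$ and $y=\nabla f_{k-1}(x_k)-\nabla f_{k-1}(x_{k-1})$. Let $\bar y=\theta y+(1-\theta)s$, where $\theta$ is the largest number in $[0,1]$ with $s^\top\bar y\ge\|s\|^2/4$. Then

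$$H_k=V^\top V+\frac{ss^\top}{s^\top\bar y},\qquad V=I-\frac{\bar ys^\top}{s^\top\bar y},$$

with $H_k=I$ if $s=0$. These formulas are needed only in Section 5.

### 3.2 THE SMBFGS STEP SIZE

The parameters are $c,c_p,\delta\in(0,1)$, $\xi\in[0,1]$ and $\eta_{\max}>0$. Starting from $Q_0=0$ and $C_{-1}=f_0(x_0)$, the reference values are

$$Q_{k+1}=\xi Q_k+1,\qquad C_k=\max\Big\{f_k(x_k),\ \frac{f_k(x_k)+\xi Q_kC_{k-1}}{Q_{k+1}}\Big\}.\tag{3}$$

The initial trial step is a capped Polyak step, scaled by means of a counter $r_k$ with $r_0=0$:

$$\eta_{k,0}=\widehat\eta_k\,\delta^{r_k},\qquad\widehat\eta_k=\min\Big\{\frac{f_k(x_k)-\min f_k}{c_p\|g_k\|^2},\ \eta_{\max}\Big\}.\tag{4}$$

If $g_k=0$, the iterate does not move and we take $\widehat\eta_k=\eta_{\max}$. A trial step $t$ is accepted if

$$f_k(x_k+td_k)\le C_k+c\,t\,g_k^\top d_k.\tag{5}$$

The method uses $\eta_k=\eta_{k,0}\delta^{\ell_k}$, where $\ell_k\ge0$ is the least integer giving acceptance. It then sets $x_{k+1}=x_k+\eta_kd_k$ and $r_{k+1}=\max\{r_k+\ell_k-1,0\}$.

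## 4 CONVERGENCE ANALYSIS

Write $\mathbb E_k$ for expectation given everything that precedes the $k$-th mini-batch. Set $\mathrm{Cov}_k(v,w)=\mathbb E_k[v^\top w]-\mathbb E_k[v]^\top\mathbb E_k[w]$ and $\mathrm{Var}_k(v)=\mathrm{Cov}_k(v,v)$. There are finitely many possible mini-batches, so all expectations are finite.

### 4.1 BASIC ASSUMPTIONS

The assumptions and their numbering are those of Anonymous (2027). Each holds almost surely for every $k$, with deterministic constants.

**Assumption 4.1** (Smoothness). The gradients of $F$ and $f_k$ are $L_{\max}$-Lipschitz.

**Assumption 4.2** (Directions). $\|d_k\|\le c_1\|g_k\|$ and $g_k^\top d_k\le-c_2\|g_k\|^2$, where $c_1,c_2>0$.

**Assumption 4.3** (Unbiasedness). $\mathbb E_k[f_k(x_k)]=F(x_k)$ and $\mathbb E_k[g_k]=\nabla F(x_k)$.

**Assumption 4.4** (Strong growth). $\mathbb E_k\|g_k\|^2\le\rho\|\nabla F(x_k)\|^2$, where $\rho\ge1$.

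**Assumption 4.5** (Covariance). $\mathrm{Cov}_k(d_k,g_k)\ge-c_3\mathrm{Var}_k(g_k)$, where $c_3>0$ and $\sigma:=c_2-c_3(1-1/\rho)>0$.

**Assumption 4.6** (Interpolation). $F$ and all $f_k$ attain the same minimum value $F^*$ at a common point.

**Assumption 4.7** (PŁ). $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$, where $\mu>0$.

### 4.2 CONVERGENCE PROPERTIES

Let $\underline\eta>0$ be any constant with $\eta_{k,0}\ge\underline\eta$ for all $k$. Lemma A.2 shows that one always exists. Define $\Delta_k:=F(x_k)-F^*$ and

$$A:=\frac{L_{\max}c_1^2}{2cc_2},\qquad\eta_{\min}:=\frac{2\delta c_2(1-c)}{c_1^2L_{\max}}=\frac{\delta(1-c)}{cA},$$

$$\tilde\eta:=\min\{\underline\eta,\eta_{\min}\},\qquad\chi:=\frac1{\tilde\eta}+A-2\sigma\mu.$$

**Theorem 4.1** (Linear convergence). *Under Assumptions 4.1–4.7, let*

$$0<\chi<\frac1{\eta_{\max}},\qquad0<a<\frac1{\eta_{\max}}-\chi,\qquad0\le\xi<\frac a{A+a}.$$

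*Then $q:=\max\{\eta_{\max}(\chi+a),\,(1+A/a)\xi\}$ lies in $(0,1)$, and the SMBFGS iterates satisfy*

$$\mathbb E[F(x_k)-F^*]\le q^k\Delta_0,\qquad\forall k\ge0.\tag{6}$$

The original bound is $q^k\mathbb E[\Psi_0]$, where $\Psi_0=\Delta_0+a\eta_{\max}(C_{-1}-F^*)$. Since $\mathbb E[\Psi_0]=(1+a\eta_{\max})\Delta_0$, it follows from (6).

**Remark 4.1** (The corrected constant). The statement in Anonymous (2027) defines $\chi$ with $1/\eta_{\min}$. Its proof arrives at $1/\tilde\eta$ and identifies the two in its equation (18). Theorem 4.1 is therefore the full result that this proof supports. It contains the printed statement whenever $\underline\eta\ge\eta_{\min}$, a condition whose analogue is assumed explicitly by Galli et al. (2023, Theorem 3). By Lemma A.2, this covers $\eta_{\min}\le\eta_{\max}\le1/(2c_pL_{\max})$. Without some such condition the printed statement is false, as Section 5.2 shows.

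When the backtracking factor is small, the memory of the line search drops out of the analysis entirely.

**Theorem 4.2** (No restriction on the memory). *Under Assumptions 4.1–4.7, let $0<\chi<1/\eta_{\max}$ and $\delta\le1/2$. Then, for every $\xi\in[0,1]$,*

$$\mathbb E[F(x_k)-F^*]\le(\eta_{\max}\chi)^k\Delta_0,\qquad\forall k\ge0.$$

This admits the pair $\delta=0.5$, $\xi=0.9999$ used in the experiments of Anonymous (2027), although the condition on $\chi$ is still required. Theorem 4.2 is a by-product and plays no part in the proof of Theorem 4.1.

## 5 EXAMPLE STUDY

### 5.1 EXAMPLE SETTINGS

Take $n=M=1$, $F(x)=x^2/2$, $x_0=1$, $c=1/2$ and $c_p=1/10$. Here $y=s$, so $H_k=1$ and $x_{k+1}=(1-\eta_k)x_k$. All assumptions hold with $L_{\max}=\mu=c_1=c_2=c_3=\rho=\sigma=1$. Consequently $A=1$ and $\eta_{\min}=\delta$. The uncapped Polyak step equals $5$, and (5) becomes

$$(1-t+t^2)\Delta_k\le C_k.$$

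### 5.2 COMPARISON RESULTS

**The printed constant fails.** Let $\delta=1/2$, $\eta_{\max}=1/4$, $\xi=0$ and $a=1$. The printed definition gives $\chi=1$, so all printed hypotheses hold, with $q=1/2$ and $\Psi_0=\frac54\Delta_0$. The trial step $1/4$ is always accepted, and hence $\Delta_k=(9/16)^k\Delta_0$. Thus

$$\Delta_2=\tfrac{81}{256}\Delta_0>\tfrac{80}{256}\Delta_0=q^2\Psi_0.$$

Since $9/16>q$, no change of the leading constant repairs the bound.

**The memory term is needed for large $\delta$.** Let $\delta=9/10$, $\eta_{\max}=3$ and $\xi=1/2$. Lemma A.2 gives $\underline\eta=1$, so $\eta_{\max}\chi=1/3$. Suppose that (2) held without its sum, so that $\Delta_k\le3^{-k}\Delta_0$.

By (3), $Q_{k+1}C_k\ge\frac12Q_kC_{k-1}$ and $Q_{k+1}\le2$. Since $Q_1C_0=\Delta_0$, we get $C_k\ge2^{-k-1}\Delta_0$. For large $k$ we would therefore have $7\Delta_k\le C_k$, and every trial step in $[0,3]$ would be accepted. The counter $r_k$ would fall to zero, after which $x_{k+1}=-2x_k$. No step $3(9/10)^j$ equals $1$, so $x_k$ never vanishes. This contradicts $\Delta_k\to0$.

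## 6 CONCLUSION

Once its step-size constant is corrected, the convergence theorem for SMBFGS follows from one recursion for the expected objective gap and one geometric series. For $\delta\le1/2$, the series and the restriction on $\xi$ are both unnecessary. The inherited condition $\chi<1/\eta_{\max}$ remains strong, since it forces $A<2\sigma\mu$. Relaxing it is beyond the scope of this note.

## REFERENCES

Anonymous. When stochastic memoryless BFGS meets non-monotone line search: A way for efficient over-parameterized learning. Submitted to the *International Conference on Learning Representations*, 2027.

Hamid Reza Feyzmahdavian, Arda Aytekin, and Mikael Johansson. A delayed proximal gradient method with linear convergence rate. In *IEEE International Workshop on Machine Learning for Signal Processing*, 2014.

Leonardo Galli, Holger Rauhut, and Mark Schmidt. Don't be so monotone: Relaxing stochastic line search in over-parameterized models. *Advances in Neural Information Processing Systems*, 36, 2023. arXiv:2306.12747.

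Geovani N. Grapiglia and Ekkehard W. Sachs. A generalized worst-case complexity analysis for non-monotone line searches. *Numerical Algorithms*, 87, 2021. arXiv:1911.06072.

Mert Gürbüzbalaban, Asuman Ozdaglar, and Pablo Parrilo. On the convergence rate of incremental aggregated gradient algorithms. *SIAM Journal on Optimization*, 27(2), 2017. arXiv:1506.02081.

Matteo Lapucci and Davide Pucci. Convergence conditions for stochastic line search based optimization of over-parametrized models. *Optimization*, 2025. arXiv:2408.03199.

Nicolas Loizou, Sharan Vaswani, Issam Laradji, and Simon Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. In *International Conference on Artificial Intelligence and Statistics*, 2021. arXiv:2002.10542.

E. W. Sachs and S. M. Sachs. Nonmonotone line searches for optimization algorithms. *Control and Cybernetics*, 40, 2011.

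Sharan Vaswani, Aaron Mishkin, Issam Laradji, Mark Schmidt, Gauthier Gidel, and Simon Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *Advances in Neural Information Processing Systems*, 32, 2019.

Hongchao Zhang and William W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM Journal on Optimization*, 14(4), 2004.

## A APPENDIX

### A.1 CONVERGENCE PROOF

Subtracting $F^*$ from every loss shifts $C_k$ by the same amount and leaves the iterates unchanged. We may thus assume $F^*=0$, so that $F$, $f_k$ and $C_k$ are nonnegative.

Put $p_k:=-g_k^\top d_k\ge0$. Assumption 4.2 gives $\frac12L_{\max}\|d_k\|^2\le cA\,p_k$. For $h=f_k$ or $h=F$, the descent lemma therefore yields

$$h(x_k+td_k)\le h(x_k)+t\nabla h(x_k)^\top d_k+cA\,t^2p_k.\tag{7}$$

**Lemma A.1** (Accepted steps). *Every rejected trial step exceeds $\eta_{\min}/\delta$. The line search terminates, and*

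$$\min\{\eta_{k,0},\eta_{\min}\}\le\eta_k\le\eta_{\max},\qquad c\,\eta_kp_k\le C_k.\tag{8}$$

*Proof.* If $0<t\le\eta_{\min}/\delta$, then $cAt\le1-c$. By (7), $f_k(x_k+td_k)\le f_k(x_k)-ctp_k\le C_k-ctp_k$, so $t$ is accepted. The final step is either $\eta_{k,0}\le\eta_{\max}$ or $\delta$ times a rejected step, which gives the bounds on $\eta_k$. The last inequality follows from (5) and $f_k\ge0$. □

The next lemma only supplies a value of $\underline\eta$. Its treatment of the counter parallels Grapiglia & Sachs (2021, Lemma 2.4).

**Lemma A.2** (Initial steps). *One may take*

$$\underline\eta=\min\Big\{\eta_{\max},\frac1{2c_pL_{\max}}\Big\}\cdot\min\Big\{1,\frac{\eta_{\min}}{\delta\eta_{\max}}\Big\}.$$

*Proof.* For $h=f_k$ or $h=F$, apply the descent lemma at $x-\nabla h(x)/L_{\max}$ and use $h\ge0$. This gives

$$\|\nabla h(x)\|^2\le2L_{\max}h(x).\tag{9}$$

Hence $\widehat\eta_k$ is at least the first factor. If $\ell_k=0$, then $\delta^{r_{k+1}}\ge\delta^{r_k}$. Otherwise $\widehat\eta_k\delta^{r_{k+1}}$ was rejected, so $\delta^{r_{k+1}}>\eta_{\min}/(\delta\eta_{\max})$. Since $r_0=0$, the number $\delta^{r_k}$ is always at least the second factor. □

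**Proof of Theorem 4.1.** By Assumption 4.3, $u_k=\mathbb E[F(x_k)]=\mathbb E[f_k(x_k)]$.

*One step.* Take $h=F$ and $t=\eta_k$ in (7), divide by $\eta_k$, and use (8) together with $F\ge0$:

$$\frac{F(x_{k+1})}{\eta_{\max}}\le\frac{F(x_k)}{\tilde\eta}+\nabla F(x_k)^\top d_k+A\,C_k.\tag{10}$$

Strong growth gives $\mathrm{Var}_k(g_k)\le(1-1/\rho)\mathbb E_k\|g_k\|^2$. Assumptions 4.2, 4.3 and 4.5, followed by Jensen's inequality and the PŁ condition, then give

$$\nabla F(x_k)^\top\mathbb E_k[d_k]=\mathbb E_k[g_k^\top d_k]-\mathrm{Cov}_k(d_k,g_k)\le-\sigma\,\mathbb E_k\|g_k\|^2\le-2\sigma\mu F(x_k).\tag{11}$$

*Elimination of the reference value.* We have $Q_{k+1}=1+\xi+\dots+\xi^k\ge\max\{1,Q_k\}$, so (3) implies $C_k\le f_k(x_k)+\xi C_{k-1}$. Since $C_0=f_0(x_0)$,

$$\mathbb E[C_k]\le u_k+\sum_{i=1}^k\xi^iu_{k-i}.\tag{12}$$

Taking expectations in (10) and inserting (11) and (12) gives (2).

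*Induction.* The conditions on $a$ and $\xi$ ensure $0<q<1$, and the definition of $q$ gives $\xi/q\le a/(A+a)$. If $u_j\le q^ju_0$ for all $j\le k$, then (2) and $\chi>0$ yield

$$u_{k+1}\le\eta_{\max}\Big(\chi+A\sum_{i\ge1}\Big(\frac a{A+a}\Big)^{i}\Big)q^ku_0=\eta_{\max}(\chi+a)\,q^ku_0\le q^{k+1}u_0.$$

As $u_0=\Delta_0$, this proves (6). □

### A.2 REMOVING THE RESTRICTION ON THE MEMORY

**Proof of Theorem 4.2.** Inequalities (2) and (7)–(12) hold for every $\xi\in[0,1]$. If $u_0=0$, then (2) gives $u_k=0$ for all $k$.

Otherwise, the PŁ condition and (9) at $x_0$ give $\mu\le L_{\max}$. Moreover, $g_0\ne0$ with positive probability, so $\sigma\le c_2\le c_1$ by Cauchy–Schwarz. It follows that $2\sigma\mu\le2c_1L_{\max}\le4cA$. Using $\tilde\eta\le\eta_{\min}$, $\delta\le1/2$ and $1/(1-c)\ge4c$, we obtain

$$\chi\ge\frac{2cA}{1-c}+A-4cA=A\Big(\frac{1+c}{1-c}-4c\Big)\ge4c^2A\ge2cc_1L_{\max}.$$

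Together with $p_k\le c_1\|g_k\|^2$ and (9), this gives

$$c\,\eta_kp_k\le2cc_1L_{\max}\eta_{\max}f_k(x_k)\le\eta_{\max}\chi\,f_k(x_k)\le f_k(x_k).$$

Thus (8), and hence (10), holds with $f_k(x_k)$ in place of $C_k$. Taking expectations and using (11) yields $u_{k+1}\le\eta_{\max}\chi\,u_k$. □
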